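\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage[boxruled]{algorithm2e}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\step}{step}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{prop}{Proposition}
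\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Complete facial reduction: exact, polynomial-time \\ simplification of almost every sparse SDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for every sparsity pattern, almost every semidefinite program (SDP) can be reduced to its minimal face, and its feasibility decided exactly, in polynomial time in the Turing model. Let the $\nu$ non-zero diagonal entries of the $n\times n$ data matrices be drawn independently and uniformly from sets of $M$ integers, and let the off-diagonal entries be arbitrary. With probability at least $1-2(n+1)\nu/M$, facial reduction only deletes rows and columns. A deterministic polynomial-time algorithm then proves infeasibility or finds the minimal face, a shortest sequence of exact reducing certificates, and an exact solution of maximum rank. Unlike dense perturbation, this model retains weak infeasibility, duality gaps, large singularity degree and solutions of doubly exponential magnitude. The theorem also holds for sum-of-squares programs whose polynomials have prescribed supports, where the reduction deletes monomials. For arbitrary data, we obtain a complete facial reduction algorithm that is backward stable entry by entry. The proofs combine an isolation lemma for faces with a reduction to fixed points of max-norm nonexpansive maps.
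\end{abstract}

\section{Introduction}

Facial reduction rewrites a semidefinite program (SDP) over the smallest face of the positive semidefinite (PSD) cone that contains its feasible set. One would like this step to be cheap, exact, sparsity preserving and complete. The classical algorithm \cite{BW} is complete, but each iteration requires an exact solution of another SDP. Permenter and Parrilo \cite{PP} obtained the first three properties by giving up the fourth. They search for reducing certificates in a simple subcone of the PSD cone, such as the non-negative diagonal matrices, and report large reductions on SDPs from applications.

We show that all four properties can be had, in polynomial time, for almost every SDP with any given pattern of zeros. Keeping the zeros matters, because they alone can make an SDP difficult.

\paragraph{Motivating example}
Take any $a_i,a_i'\in\{1,\ldots,M\}$ and consider the constraints
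\begin{align}\label{eq:motiv}
\begin{pmatrix} a_i y_i & M y_{i-1}\\ M y_{i-1} & a_i'\end{pmatrix}\succeq 0,\qquad i=1,\ldots,m,
\end{align}
which imply $y_i\ge y_{i-1}^2$. If $y_0$ is the constant $2$, every solution has $y_m\ge 2^{2^m}$. If $y_0$ is a variable and we add the constraint $-y_m\ge0$, facial reduction needs $m$ iterations. One more $2\times2$ block makes the problem weakly infeasible (Section~\ref{sec:examples}). Choosing the $a_i,a_i'$ at random changes none of this. Yet each iteration in this example merely deletes rows and columns. We prove that other kinds of reduction require a numerical coincidence among the non-zero entries, and that such coincidences are rare.

\medskip
Section~\ref{sec:background} reviews facial reduction and states the results we quote. Section~\ref{sec:approach} gives the algorithm and a condition under which it is complete. Section~\ref{sec:maxsupp} shows that it runs in polynomial time. Section~\ref{sec:sparse} shows that the condition almost always holds and proves the main theorems. Section~\ref{sec:dual} treats optimal values and dual solutions, and Section~\ref{sec:examples} contains examples.

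\subsection{Prior work}

Facial reduction is due to Borwein and Wolkowicz \cite{BW}, and the singularity degree to Sturm \cite{Sturm}. Louren\c{c}o, Muramatsu and Tsuchiya \cite{LMT} carry out facial reduction with an exact oracle for strictly feasible SDPs. Cheung, Schurr and Wolkowicz \cite{CSW} study its normwise backward stability. Inexpensive partial methods include \cite{PP}, Sieve-SDP \cite{ZPT}, and methods that delete monomials from sum-of-squares programs \cite{Lofberg,WM}. In general they need not reach the minimal face.

Exact SDP feasibility is not known to be in NP, and the general algorithms take exponential time \cite{PK}. The problem is at least as hard as deciding the sign of an arithmetic circuit \cite{TV}. Solutions as large as those of \eqref{eq:motiv}, which is a variant of Khachiyan's example, are studied in \cite{PT}.

For generic dense data, feasibility implies strict feasibility \cite{DJS}. The closest work to ours is that of Tang and Lim \cite{TL}, who decide feasibility exactly in expected polynomial time after randomizing $O(\log n)$ low-order bits of \emph{every} entry of the constraint matrices, zeros included. They show that the perturbed problem is unlikely to be very close to an ill-posed one. That route is closed when zeros are preserved, since the problem can then be ill-posed with probability one. Zero-preserving perturbations were proposed for smoothed analysis by Spielman and Teng \cite{ST}.

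Two of our ideas have clear precedents. Our probability estimate exposes one entry at a time, as in the isolation lemma \cite{MVV}. We also work with the logarithms of the diagonal entries of a solution. Allamigeon, Gaubert and Skomra \cite{AGS} do this for generic non-Archimedean SDPs, which they reduce to stochastic games; see \cite{BLS} for a reduction from games to real SDPs. The strongly polynomial linear programming algorithm of \cite{SPLP} also works with the exponents of a diagonal rescaling.

Finally, we rely on the recent theorem that approximate fixed points of max-norm nonexpansive maps can be computed in polynomial time. It followed the quasi-polynomial algorithms of \cite{OpenAI,SF}. We quote it in the form stated by Lu, Xiao and Fang \cite[Lemma~4]{LXF}, who deduce that form from the case of contractions.

\subsection{Contributions}\label{sec:contrib}

We consider the feasible sets of the primal-dual pair
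\[
\begin{array}{llcll}
(P): & \text{maximize } b^Ty &\qquad& (D): & \text{minimize } C\cdot X\\
& \text{subject to } C-\sum_{j=1}^m y_jA_j\succeq0 &&& \text{subject to } A_j\cdot X=b_j \ \ \forall j,\quad X\succeq0,
\end{array}
\]
with matrices of order $n$, and of the sum-of-squares program
\[
(SOS):\qquad \text{find $y$ and $X\succeq0$ such that }\ p_0+\textstyle\sum_{j=1}^m y_jp_j=z^TXz .
\]
Here $z$ lists $n$ distinct monomials of degree at most $\Delta$, where $\Delta\ge1$, and the polynomials $p_j$ have degree at most $2\Delta$.

Certain entries of the data are designated as \emph{parameters} $a_1,\ldots,a_\nu$. For $(P)$ and $(D)$ they occupy a prescribed set of diagonal positions of $C,A_1,\ldots,A_m$. The other diagonal entries are zero, and the remaining data are arbitrary. One may also exchange the roles of diagonal and off-diagonal entries, counting a symmetric pair as one parameter. For $(SOS)$ the parameters are the coefficients of $p_0,\ldots,p_m$ on prescribed supports.

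\paragraph{Complete facial reduction}
Our main result is the following.

\begin{thm}\label{thm:main}
There is a deterministic polynomial-time algorithm that takes a rational instance of $(P)$, $(D)$ or $(SOS)$ and an integer $B\ge1$, and returns one of three answers:
\begin{enumerate}
\item[(a)] exact reducing certificates that prove infeasibility;
\item[(b)] a set $J\subseteq\{1,\ldots,n\}$, exact reducing certificates proving that every feasible matrix vanishes outside its principal submatrix on $J$, and an exact feasible point for which this submatrix is positive definite;
\item[(c)] {\rm FAIL}.
\end{enumerate}
Suppose the parameters are independent random integers in $[-B,B]$, none of which takes any value with probability greater than $1/M$. Then, with probability at least
\[
1-\frac{2(n+1)\nu}{M},
\]
the answer is (a) or (b), and the algorithm also determines whether the infeasibility is weak or strong in case (a), and the singularity degree in case (b).
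\end{thm}

In case (b) the set $J$ describes the minimal face, and the reduced problem has no new non-zero entries. Randomizing $O(\log nm)$ low-order bits of the non-zero diagonal entries of an integer SDP makes the failure probability inverse-polynomially small. The estimate is uniform in the remaining data, so it also applies when all non-zero entries are randomized independently. The output is rational and, as \eqref{eq:motiv} demands, is written in a compressed form (Section~\ref{sec:notation}).

\paragraph{Backward stability}
With no assumption on the data, we can completely reduce a nearby problem that has the same zeros.

\begin{thm}\label{thm:backward}
Given any rational instance of $(P)$, $(D)$ or $(SOS)$ and a rational $\delta\in(0,1)$, one can compute in polynomial time a second instance, obtained by multiplying each parameter by a number in $[1-\delta,1+\delta]$, together with an answer of type (a) or (b) for it.
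\end{thm}

\paragraph{Factor-width approximations}
The same analysis shows that the method of \cite{PP} with scaled diagonally-dominant approximations is itself complete, with high probability, when the parameters have random orders of magnitude (Corollary~\ref{cor:fw}).

\paragraph{Dual solution recovery}
With more random bits, we compute exactly feasible, nearly optimal points of both $(P)$ and $(D)$, even when there is a duality gap (Corollary~\ref{cor:dual}).

\section{Background on facial reduction}\label{sec:background}

\subsection{Notation and preliminaries}\label{sec:notation}

We write $\Sy^d$ for the symmetric matrices of order $d$, $\Sy^d_+$ for the PSD cone, $X\cdot Y$ for the trace inner product and $X\circ Y$ for the entrywise product. The diagonal part of $X$ is $\Diag X$, and its principal submatrix on $J$ is $X[J]$. The span of the coordinate vectors indexed by $J$ is $\R^J$. The \emph{support} of a PSD matrix is $\supp X:=\{i:X_{ii}>0\}$. For a subspace $\cL$, we let $\supp\cL$ be the union of the supports of its PSD elements.

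Running times count bit operations. ``Polynomial'' means polynomial in the binary length of the input, in $n$ and, for $(SOS)$, in $\Delta$. A \emph{succinct} element of a rational subspace is a sum $\sum_j 2^{e_j}Q_j$, stored as a list of binary integers $e_j$ and rational elements $Q_j$ of that subspace. A rational linear map is applied to it term by term. All our certificates are succinct, and a feasible point is returned as a succinct point divided by a positive succinct number.

\subsection{Chains of faces}

For a face $\cF$ of $\Sy^N_+$ and a subspace $\cM\subseteq\Sy^N$, put
\[
\step(\cF,\cM):=\cF\cap(\cM\cap\cF^*)^\perp ,
\]
where $\cF^*$ is the dual cone. The \emph{chain} of a subspace $\cL\subseteq\Sy^N$ is the sequence
\[
\cF_0:=\Sy^N_+,\qquad \cF_{k+1}:=\step(\cF_k,\cL^\perp).
\]
This is facial reduction with certificates of maximum rank. We use the standard alternative \cite[Lemma~2]{PP}: the subspace $\cL$ meets the relative interior of a face $\cF$ if and only if $\cL^\perp\cap\cF^*\subseteq\cF^\perp$. It shows that the chain stabilizes, after at most $N$ strict steps, at the minimal face containing $\cL\cap\Sy^N_+$. By induction, the $k$th face of any other facial reduction sequence contains $\cF_k$. The number of strict steps is therefore the least possible; it is the \emph{singularity degree}.

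A \emph{coordinate face} is a set $\cF(J):=\{X\succeq0:\supp X\subseteq J\}$. Its dual cone is $\{S:S[J]\succeq0\}$. The certificates available at $\cF(J)$ thus correspond to the PSD elements of
\[
\cM(\cL,J):=\{S[J]:S\in\cL^\perp\}.
\]
Let $Z$ be such an element of maximum rank. Its range contains the range of every other one, as one sees by adding them. Hence $\step(\cF(J),\cL^\perp)$ consists of the PSD matrices with range in $\R^J\cap(\range Z)^\perp$. In particular, the next face and $\range Z$ determine each other.

\subsection{Facial reduction of semidefinite programs}\label{sec:homog}

We homogenize by adding an index $0$, so that $N=n+1$. With $\oplus$ denoting a block-diagonal sum, the three problems give the subspaces
\begin{align*}
(P):\quad &\cL=\{t\oplus(tC-\textstyle\sum_j y_jA_j): t\in\R,\ y\in\R^m\},\\
(D):\quad &\cL=\{t\oplus X: A_j\cdot X=tb_j\ \ \forall j\},\\
(SOS):\quad &\cL=\{t\oplus X: z^TXz=tp_0+\textstyle\sum_j y_jp_j\text{ for some }y\}.
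\end{align*}
The feasible matrices are the PSD elements of $\cA:=\{X:1\oplus X\in\cL\}$. The problem is \emph{strongly infeasible} if it has a Farkas certificate, that is, a matrix $S\succeq0$ with $S\cdot X=-t$ for all $t\oplus X\in\cL$. Other infeasible problems are \emph{weakly infeasible}.

\begin{lem}\label{lem:homog}
Suppose the minimal face containing $\cL\cap\Sy^N_+$ is $\cF(J)$.
\begin{enumerate}
\item The problem is feasible if and only if $0\in J$. In that case its minimal face is $\cF(J\setminus\{0\})$, and any PSD matrix $t\oplus X\in\cL$ that is positive definite on $J$ gives a feasible matrix $X/t$ in the relative interior of that face.
\item Suppose the whole chain consists of coordinate faces $\cF(J_k)$. Then the problem is strongly infeasible if and only if $0\notin J_1$. If it is feasible, its singularity degree equals that of $\cL$.
\end{enumerate}
\begin{proof}
The first statement follows from the definition of $\cA$. For the second, a Farkas certificate $S$ gives the PSD matrix $1\oplus S\in\cL^\perp$. Conversely, a PSD matrix $\hat S\in\cL^\perp$ with $\hat S_{00}>0$ gives a Farkas certificate after we divide by $\hat S_{00}$ and remove row and column $0$.

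Now let $X$ be feasible, and take $\hat S\in\cL^\perp$ with $\hat S[J_k]\succeq0$. Let $S$ be $\hat S$ without row and column $0$. The non-negative numbers $\hat S_{00}$ and $S\cdot X$ sum to zero. So row $0$ of $\hat S[J_k]$ vanishes, and $S$ is orthogonal to $\cA$. Conversely, if $S$ is orthogonal to $\cA$, then $0\oplus S\in\cL^\perp$, because $1\oplus\cA$ spans $\cL$. The original and homogenized problems therefore have the same certificates at each step.
\end{proof}
\end{lem}

\subsection{Results from the literature}

\begin{fact}[\cite{PK}]\label{fact:size}
There is an absolute constant $c$ with the following property. If a system of linear equations with integer data of bit length at most $\ell$ has a solution in $\Sy^d_+$, then it has one in $\Sy^d_+$ whose entries have absolute value at most $2^R$, where $R=\ell(d+1)^{cd^2}$.
\end{fact}

\begin{fact}[\cite{GLS}; see also \cite{dKV}]\label{fact:ellipsoid}
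Let $P\subseteq\R^r$ be given by a rational linear matrix inequality, and let rational numbers $r_0,r_1>0$ be given with $[-r_0,r_0]^r\subseteq P\subseteq[-r_1,r_1]^r$. For a rational linear function and a rational $\theta>0$, a rational point of $P$ whose value is within $\theta$ of the maximum can be found in polynomial time.
\end{fact}

\begin{fact}[{\cite[Lemma~4]{LXF}}]\label{fact:fixed}
Let $f:[-1,1]^d\to[-1,1]^d$ be nonexpansive in the maximum norm, and suppose an oracle evaluates $f$ at dyadic points to any requested accuracy. Then a dyadic point $x$ with $\|f(x)-x\|_\infty\le2^{-p}$ can be found in bit time polynomial in $d$ and $p$. The queries, the answers and the requested accuracies all have polynomially many bits.
\end{fact}

\section{Our approach}\label{sec:approach}

\subsection{Approximations of $\Sy^d_+$}

Following \cite{PP}, we search for certificates in an inner approximation of the PSD cone. For $0<\eps<1$, let
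\[
\cC_\eps:=\{Z: Z\succeq\eps\Diag Z\},
\]
where the order of the matrices is given by the context. This cone contains the non-negative diagonal matrices and is invariant under diagonal rescaling.

\begin{lem}\label{lem:cone}
The following statements hold.
\begin{enumerate}
\item If $Z\in\cC_\eps$, then $Z\succeq0$ and $\range Z=\R^{\supp Z}$.
\item If $G\in\cC_\eps$ has positive diagonal and $Z\succeq0$, then $G\circ Z\in\cC_\eps$ and $\supp(G\circ Z)=\supp Z$.
\end{enumerate}
\begin{proof}
The diagonal entries of $Z-\eps\Diag Z$ are $(1-\eps)Z_{ii}$, so $Z\succeq\eps\Diag Z\succeq0$. This gives the first statement. For the second, $G\circ Z-\eps\Diag(G\circ Z)=(G-\eps\Diag G)\circ Z$ is PSD by the Schur product theorem.
\end{proof}
\end{lem}

The next proposition plays the role that the maximum rank formulations play in \cite{PP}. It is proved in Section~\ref{sec:maxsupp}.

\begin{prop}\label{prop:maxsupp}
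There is a polynomial-time procedure $\mathrm{MaxSupp}(\cM,\eps)$ that takes a rational basis of a subspace $\cM\subseteq\Sy^d$ and a rational $\eps\in(0,1)$, and returns a succinct matrix $Z\in\cM\cap\cC_{\eps/2}$ whose support contains the support of every matrix in $\cM\cap\cC_\eps$.
\end{prop}

\subsection{The facial reduction algorithm}

\begin{algorithm}[H]
\caption{Facial reduction of a rational subspace $\cL\subseteq\Sy^N$ with tolerance $\eps$.}\label{alg:main}
Initialize: $J\leftarrow$ the set of all $N$ indices\\
\Repeat{$Z=0$}{
\emph{Find a certificate:} set $Z\leftarrow\mathrm{MaxSupp}(\cM(\cL,J),\eps)$ and record $S\in\cL^\perp$ with $S[J]=Z$\\
\emph{Delete rows and columns:} set $J\leftarrow J\setminus\supp Z$
}
\emph{Find a solution:} set $X\leftarrow\mathrm{MaxSupp}(\cL,\eps)$\\
If $\supp X=J$, return $J$, $X$ and the certificates. Otherwise return FAIL.
\end{algorithm}

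\noindent When $J$ is empty, we take $Z=0$.

\begin{lem}\label{lem:sound}
Algorithm~\ref{alg:main} runs in polynomial time and ends with $\supp X\subseteq\supp\cL\subseteq J$. If it does not fail, then $\cF(J)$ is the minimal face containing $\cL\cap\Sy^N_+$, and $X$ lies in its relative interior.
\begin{proof}
There are at most $N+2$ calls to $\mathrm{MaxSupp}$. Each subspace $\cM(\cL,J)$ is computed from the original data and the set $J$ alone, so bit lengths do not grow from one iteration to the next. The matrix $S$ is the image of $Z$ under a rational right inverse of the map $S\mapsto S[J]$ on $\cL^\perp$.

If $Y\in\cL\cap\cF(J)$, then $0=S\cdot Y=Z\cdot Y[J]\ge\frac\eps2\sum_{i\in J}Z_{ii}Y_{ii}$. So every deletion preserves the inclusion $\supp\cL\subseteq J$. By Lemma~\ref{lem:cone}, the matrix $X\in\cL$ is PSD and is positive definite on its support.
\end{proof}
\end{lem}

\begin{rem}
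The output can be checked independently in polynomial time. Linear constraints are checked term by term. The sign and leading bits of a succinct number are found by clearing denominators and adding its terms in order of decreasing exponent, stopping once a non-zero partial sum dominates the rest. One can therefore identify the zero rows of $X$ or $Z$, and approximate the remaining block after rescaling it to unit diagonal. The smallest eigenvalue of that block is at least $\eps/2$, so the approximation confirms that it is positive definite.
\end{rem}

\subsection{When the reduction is complete}

Write $\cL\prec_\eps\cL'$ if $G\circ\cL\subseteq\cL'$ for some $G\in\cC_\eps$ with positive diagonal. We regard $\cL'$ as a relaxation of $\cL$, since multiplication by $G$ sends PSD elements of $\cL$ to PSD elements of $\cL'$. Certificates travel in the other direction. Indeed, $(G\circ S)\cdot X=S\cdot(G\circ X)$ gives $G\circ\cL'^\perp\subseteq\cL^\perp$, and hence
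\begin{align}\label{eq:transfer}
G[J]\circ\cM(\cL',J)\subseteq\cM(\cL,J)\qquad\text{for every }J.
\end{align}
Note that $G[J]\in\cC_\eps$.

\begin{lem}\label{lem:sandwich}
Suppose $\cL^-\prec_\eps\cL\prec_\eps\cL^+$, with multipliers $G^-$ and $G^+$ respectively.
\begin{enumerate}
\item If $\cL^-$ and $\cL^+$ have the same chain, then it is also the chain of $\cL$, and it consists of coordinate faces $\cF(J_k)$. Each $\cM(\cL,J_k)$ has a PSD element of maximum rank of the form $G^+[J_k]\circ Z^+$ with $Z^+\succeq0$.
\item If Algorithm~\ref{alg:main} is run on $(\cL,\eps)$, it ends with $\supp\cL^-\subseteq\supp X\subseteq J\subseteq\supp\cL^+$.
\item If $\cL^-$ and $\cL^+$ have the same chain, then Algorithm~\ref{alg:main} passes through the sets $J_0,J_1,\ldots$ and does not fail.
\end{enumerate}
\begin{proof}
For (1), assume inductively that all three chains have the same $k$th face $\cF(J_k)$. Let $Z^-$, $Z^0$ and $Z^+$ be PSD elements of maximum rank in $\cM(\cL^-,J_k)$, $\cM(\cL,J_k)$ and $\cM(\cL^+,J_k)$. By \eqref{eq:transfer} and Lemma~\ref{lem:cone},
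\begin{align*}
\range Z^+&\subseteq\R^{\supp Z^+}=\range(G^+[J_k]\circ Z^+)\subseteq\range Z^0,\\
\range Z^0&\subseteq\R^{\supp Z^0}=\range(G^-[J_k]\circ Z^0)\subseteq\range Z^-.
\end{align*}
The chains of $\cL^+$ and $\cL^-$ have the same next face, so $\range Z^+=\range Z^-$. All the inclusions are thus equalities. The next face of all three chains is $\cF(J_k\setminus\supp Z^+)$, and $G^+[J_k]\circ Z^+$ has maximum rank.

For (2), let $Y\in\cL^-$ be PSD. Then $G^-\circ Y\in\cL\cap\cC_\eps$ has the same support as $Y$, so $\supp Y\subseteq\supp X$. The middle inclusion is in Lemma~\ref{lem:sound}. For the final set $J$, the procedure $\mathrm{MaxSupp}$ returned zero, so $\cM(\cL,J)\cap\cC_\eps=\{0\}$. By \eqref{eq:transfer} and Lemma~\ref{lem:cone}, $\cM(\cL^+,J)$ has no non-zero PSD element. Hence $\cL^+$ meets the relative interior of $\cF(J)$, and $J\subseteq\supp\cL^+$.

For (3), suppose the current set is $J_k$. By (1), some PSD element of maximum rank in $\cM(\cL,J_k)$ lies in $\cC_\eps$. The computed matrix $Z$ has at least the same support, and $\range Z=\R^{\supp Z}$. So $Z$ has maximum rank and the next set is $J_{k+1}$. Finally, $\cL^-$ and $\cL^+$ have the same minimal face and hence the same support. Now (2) gives $\supp X=J$.
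\end{proof}
\end{lem}

\section{Finding certificates of maximum support}\label{sec:maxsupp}

We now prove Proposition~\ref{prop:maxsupp}. The diagonal entries of the matrix we seek may differ by doubly exponential factors, so Fact~\ref{fact:ellipsoid} does not apply directly. We first locate their logarithms as a fixed point.

\subsection{A nonexpansive map}

Fix a subspace $\cN\subseteq\Sy^d$, given by a rational basis, and put $\eta:=\eps/(8d)$. For $u\in\R^d$, let $T_u$ be the diagonal matrix with entries $2^{u_i}$. Define
\begin{align*}
\cK(u)&:=\{W\in T_u^{-1}\cN T_u^{-1}:\ W+\eta I\succeq0,\ \ W_{kk}\le4\ \ \forall k\},\\
g_i(u)&:=\max\{W_{ii}:W\in\cK(u)\},\\
\Phi_i(u)&:=u_i+\log_4\max\{g_i(u),1/4\}.
\end{align*}
The set $\cK(u)$ is closed and contains $0$, and its elements have entries in $[-5,5]$. So the maximum exists and $0\le g_i(u)\le4$.

\begin{lem}\label{lem:nonexp}
The map $\Phi:\R^d\to\R^d$ is nonexpansive in the maximum norm.
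\begin{proof}
Substituting $Y=T_uWT_u$ gives
\[
4^{u_i}g_i(u)=\max\{Y_{ii}:\ Y\in\cN,\ \ Y+\eta T_u^2\succeq0,\ \ Y_{kk}\le4^{u_k+1}\ \ \forall k\}.
\]
The feasible set on the right grows with each coordinate of $u$. Hence $\Phi_i(u)=\log_4\max\{4^{u_i}g_i(u),4^{u_i-1}\}$ is non-decreasing in $u$. Also $\cK(u+s\one)=\cK(u)$, so $\Phi(u+s\one)=\Phi(u)+s\one$. Taking $s=\|u-u'\|_\infty$, we get $\Phi(u)\le\Phi(u'+s\one)=\Phi(u')+s\one$. The same holds with $u$ and $u'$ exchanged.
\end{proof}
\end{lem}

\subsection{Evaluating the map}

We must evaluate $\Phi$ at points whose coordinates are exponentially large, where $T_u$ cannot be written down. A greedy choice of basis avoids doing so.

\begin{lem}\label{lem:eval}
Given a dyadic vector $u$, an index $i$ and a rational $\theta\in(0,1)$, one can compute in polynomial time a rational number within $12\theta$ of $g_i(u)$, and a succinct $Y\in\cN$ such that $W=T_u^{-1}YT_u^{-1}$ satisfies $W\in\cK(u)$ and $W_{ii}\ge g_i(u)-11\theta$.
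\begin{proof}
We may assume $r:=\dim\cN>0$. Give each position $e=(k,l)$, $k\le l$, the height $h_e:=u_k+u_l$. Scan the positions in order of non-decreasing height. Keep $e$ when the functional $Y\mapsto Y_e$ on $\cN$ is linearly independent of those already kept. This selects a set $E$ of $r$ positions. Let $(Q^e)_{e\in E}$ be the basis of $\cN$ dual to the selected functionals. By Cramer's rule it has polynomial bit length. Let $\sigma\ge1$ bound the absolute values of its entries.

For any position $f$ we have $Y_f=\sum_{e\in E}Q^e_fY_e$ on $\cN$, and this expansion involves only positions scanned no later than $f$. Thus $Q^e_f\ne0$ implies $h_e\le h_f$. For $x\in\R^E$, put
\[
Y(x):=\sum_{e\in E}x_e2^{\lfloor h_e\rfloor}Q^e,\qquad W(x):=T_u^{-1}Y(x)T_u^{-1}.
\]
The coefficient of $x_e$ in $W(x)_f$ is $2^{\lfloor h_e\rfloor-h_f}Q^e_f$, which has absolute value at most $\sigma$. It can be approximated to $p$ binary places in time polynomial in $p$ and the input, by replacing it with zero if the exponent is below $-p-\log_2\sigma$. For $e\in E$, the entry $W(x)_e$ equals $x_e$ times a number in $(1/2,1]$. Hence $\cK(u)=W(P)$, where
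\[
P:=\{x\in[-10,10]^E:\ W(x)+\eta I\succeq0,\ \ W(x)_{kk}\le4\ \ \forall k\}.
\]

Compute a rational linear map $\tilde W$, with coefficients bounded by $\sigma+1$, such that $\tilde W(x)-W(x)$ has spectral norm at most $\theta\eta$ on $[-10,10]^E$. Define $\tilde P$ like $P$, with $\tilde W$ in place of $W$. The defining inequalities give
\[
(1-\theta)P\subseteq\tilde P,\qquad(1-\theta)\tilde P\subseteq P.
\]
By the first inclusion, the maximum of $\tilde W(x)_{ii}$ over $\tilde P$ is at least $g_i(u)-5\theta$. The set $\tilde P$ contains the cube of radius $\eta/(dr(\sigma+1))$ about the origin. So Fact~\ref{fact:ellipsoid} gives a rational $\tilde x\in\tilde P$ with $\tilde W(\tilde x)_{ii}\ge g_i(u)-6\theta$. The point $x:=(1-\theta)\tilde x$ lies in $P$ and satisfies $g_i(u)-11\theta\le W(x)_{ii}\le g_i(u)$. We return $\tilde W(x)_{ii}$ and $Y(x)$.
\end{proof}
\end{lem}

\subsection{From fixed points to supports}

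\begin{lem}\label{lem:round}
One can find in polynomial time either
\begin{enumerate}
\item a succinct $Y\in\cN$ with positive diagonal and $Y+\frac\eps2\Diag Y\succeq0$, or
\item an index $i\notin\supp\cN$.
\end{enumerate}
\begin{proof}
Describe $\cN$ by integer equations. By Fact~\ref{fact:size}, we can compute a power of two $R\ge2$, of polynomial bit length, with the following property: for each $i\in\supp\cN$, some PSD matrix $Y\in\cN$ has $Y_{ii}=1$ and all entries at most $2^R$.

Let $\Psi(u)$ be $\Phi(u)$ with each coordinate truncated to $[-R,R]$. By Lemma~\ref{lem:nonexp}, $x\mapsto\Psi(Rx)/R$ is a nonexpansive self-map of $[-1,1]^d$. By Lemma~\ref{lem:eval}, it can be evaluated in time polynomial in the requested number of bits and the input. Fact~\ref{fact:fixed}, with $2^{-p}=1/(2R)$, therefore gives a dyadic $u\in[-R,R]^d$ with
\[
\|\Psi(u)-u\|_\infty\le1/2 .
\]

Suppose first that $u_i\ge-R+1$ for every $i$. Then $\Psi_i(u)>-R$, so $\Phi_i(u)\ge\Psi_i(u)\ge u_i-1/2$. This means $g_i(u)\ge1/2$. Lemma~\ref{lem:eval} supplies succinct matrices $Y^{(i)}\in\cN$ whose rescalings $W^{(i)}\in\cK(u)$ have $W^{(i)}_{ii}\ge3/8$. The sum $W$ of these rescalings satisfies
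\[
W\succeq-d\eta I=-\tfrac\eps8I,\qquad W_{ii}\ge\tfrac38-d\eta\ge\tfrac14\quad\forall i.
\]
So $W+\frac\eps2\Diag W\succeq0$, and $Y:=\sum_iY^{(i)}=T_uWT_u$ is an output of the first kind.

Suppose instead that $u_i<-R+1$ for some $i$. We claim that $i\notin\supp\cN$. Otherwise, take a PSD matrix $Y\in\cN$ with $Y_{ii}=1$ and entries at most $2^R$, and let $k$ maximize $4^{-u_k}Y_{kk}$. A positive multiple of $T_u^{-1}YT_u^{-1}$ lies in $\cK(u)$ and has $k$th diagonal entry $4$. Thus $\Phi_k(u)=u_k+1$. Since $\min\{R,u_k+1\}=\Psi_k(u)\le u_k+1/2$, we get $u_k\ge R-1/2$. The choice of $k$ now gives
\[
Y_{kk}\ge4^{u_k-u_i}Y_{ii}>2^{4R-3}>2^R,
\]
a contradiction.
\end{proof}
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:maxsupp}]
The map $Z\mapsto Z-\eps\Diag Z$ is invertible. It sends $\cM$ to a subspace $\cN_0$, and it sends $\cM\cap\cC_\eps$ onto the PSD elements of $\cN_0$ without changing supports.

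Start with $J=\{1,\ldots,d\}$, and apply Lemma~\ref{lem:round} to
\[
\cN=\{Y[J]:Y\in\cN_0,\ \text{the rows of $Y$ outside $J$ vanish}\}.
\]
If it returns an index, remove that index from $J$ and repeat. This preserves $\supp\cN_0\subseteq J$. If $J$ becomes empty, return $Z=0$. Otherwise we obtain, after padding with zeros, a succinct $Y\in\cN_0$ whose diagonal is positive on $J$ and zero elsewhere, with $Y+\frac\eps2\Diag Y\succeq0$. Return its preimage $Z\in\cM$. Since $\Diag Z=(1-\eps)^{-1}\Diag Y$,
\[
Z-\tfrac\eps2\Diag Z=Y+\tfrac\eps2\Diag Z\succeq Y+\tfrac\eps2\Diag Y\succeq0 .
\]
Hence $Z\in\cC_{\eps/2}$ and $\supp Z=J\supseteq\supp\cN_0$.
\end{proof}

\section{Facial reduction of sparse problems}\label{sec:sparse}

Write $\cL(a)$ for the subspace of Section~\ref{sec:homog} as a function of the parameters. To apply Lemma~\ref{lem:sandwich}, we show that small changes in the parameters produce subspaces $\cL^-$ and $\cL^+$, and that such changes rarely affect the chain.

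\subsection{Relaxations that preserve sparsity}

For $w\in\mathbb{Z}^\nu$ and $q>1$, let $q^wa$ be the vector with entries $q^{w_i}a_i$. Put $\bar w:=1$ for $(P)$ and $(D)$, and $\bar w:=4\Delta^2$ for $(SOS)$.

\begin{lem}\label{lem:flow}
There is $w\in\mathbb{Z}^\nu$ with $\|w\|_\infty\le\bar w$ such that, for each $q>1$, some $\eps\in(0,1)$ satisfies
\[
\cL(a)\prec_\eps\cL(q^wa)\qquad\text{for all }a\in\R^\nu .
\]
For $(P)$ and $(D)$ one can take $\eps=1-1/q$. For $(SOS)$ and $q=1+1/K$, with $K$ a positive integer, one can take $\eps=n^{-n}(K+1)^{-2n\Delta^2}$.
\begin{proof}
In each case the multiplier is $1\oplus G$ for a matrix $G$ of order $n$.

For diagonal parameters, take $G=\one\one^T+(q-1)I$, which lies in $\cC_{1-1/q}$. It multiplies diagonal entries by $q$ and fixes the others. So we can take $w=\one$ for $(P)$ and $w=-\one$ for $(D)$. For off-diagonal parameters, use $G/q$ and reverse the sign of $w$.

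For $(SOS)$, index the rows by the exponents $\beta$ of the monomials in $z$, and let $G_{\beta\gamma}:=q^{\|\beta+\gamma\|^2}$, with the Euclidean norm. Replacing $X$ by $G\circ X$ multiplies the coefficient of $x^\alpha$ in $z^TXz$ by $q^{\|\alpha\|^2}$. So a parameter that is a coefficient of $x^\alpha$ receives the weight $\|\alpha\|^2\le4\Delta^2$. By the parallelogram law, rescaling $G$ to unit diagonal gives
\[
H_{\beta\gamma}=q^{-\|\beta-\gamma\|^2}.
\]
This is a Gaussian kernel evaluated at distinct points, and is therefore positive definite. Thus $G\in\cC_\eps$ whenever $\eps\le\lambda_{\min}(H)$. We have $\|\beta-\gamma\|^2\le2\Delta^2$. So for $q=1+1/K$ the matrix $(K+1)^{2\Delta^2}H$ is integral, and $\det H\ge(K+1)^{-2n\Delta^2}$. Every eigenvalue of $H$ is at most $n$, which gives the stated value of $\eps$.
\end{proof}
\end{lem}

Several sum-of-squares constraints that share the variables $y$ are treated in the same way, with $X$ and $G$ block-diagonal.

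\subsection{Dependence of the chain on one parameter}

Call a family of subspaces $\cL(\tau)\subseteq\Sy^N$, $\tau\in\R$, a \emph{pencil} if there is a subspace $\cP\subseteq\Sy^N\times\R^2$ such that
\[
\cL(\tau)=\{X:(X,\lambda,\tau\lambda)\in\cP\text{ for some }\lambda\in\R\}.
\]
Each of our families is a pencil in any one parameter $\tau$ when the others are fixed. Indeed, $\tau$ enters the linear equations that define $\cL$ only through its product with a single unknown $\lambda$, namely $t$, some $y_j$, or an entry of $X$. Replacing this product by a new unknown, and projecting out the auxiliary unknowns, gives $\cP$.

\begin{lem}\label{lem:pencil}
For every pencil there is a set of at most $2N$ real numbers, called breakpoints, such that the chain of $\cL(\tau)$ is constant on every interval that contains no breakpoint.
\begin{proof}
We first describe $\cM(\tau):=\cL(\tau)^\perp$. A matrix $S$ lies in $\cM(\tau)$ if and only if the functional $(X,\lambda,\mu)\mapsto S\cdot X$ vanishes on $\cP\cap\{\mu=\tau\lambda\}$. Equivalently, it agrees on $\cP$ with a multiple of $\mu-\tau\lambda$. Therefore
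\[
\cM(\tau)=\{S:(S,v)\in\cQ\text{ for some multiple $v$ of }(1,\tau)\},
\]
where $\cQ$ is the subspace of pairs $(S,v)\in\Sy^N\times\R^2$ with $S\cdot X=v_1\mu-v_2\lambda$ on $\cP$. Put
\[
\cM_0:=\{S:(S,0)\in\cQ\},\qquad\cM_1:=\{S:(S,v)\in\cQ\text{ for some }v\},
\]
so that $\cM_0\subseteq\cM(\tau)\subseteq\cM_1$. Define the following faces and planar convex cones, none of which depends on $\tau$:
\[
\cE_0:=\Sy^N_+,\qquad\cE_{k+1}:=\step(\cE_k,\cM_0),\qquad V_k:=\{v:(S,v)\in\cQ\text{ for some }S\in\cE_k^*\}.
\]
Call $\tau$ a breakpoint if $(1,\tau)$ or $-(1,\tau)$ lies on the boundary in $\R^2$ of some $V_k$ with $0\le k<N$. The boundary of a planar convex cone is contained in two lines through the origin. So there are at most $2N$ breakpoints.

Let $\Theta$ be an interval without breakpoints. For each $k<N$, each of the connected sets $\{(1,\tau):\tau\in\Theta\}$ and $\{-(1,\tau):\tau\in\Theta\}$ either lies in the interior of $V_k$ or misses $V_k$. Call $k$ \emph{active} if at least one of them lies in the interior. If $k$ is not active and $\tau\in\Theta$, the line spanned by $(1,\tau)$ meets $V_k$ only at $0$. Then $\cM(\tau)\cap\cE_k^*=\cM_0\cap\cE_k^*$, so $\step(\cE_k,\cM(\tau))=\cE_{k+1}$. If no index is active, the chain is therefore $\cE_0,\ldots,\cE_N$ throughout $\Theta$.

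Otherwise, let $k$ be the first active index and fix $\tau\in\Theta$. The chain of $\cL(\tau)$ begins with $\cE_0,\ldots,\cE_k$. We claim that its next face is
\[
\cH:=\step(\cE_k,\cM_1).
\]
The next face contains $\cH$ because $\cM(\tau)\subseteq\cM_1$. For the reverse inclusion, take $(S,v)\in\cQ$ with $S\in\cE_k^*$, and let $v_0=\pm(1,\tau)$ be interior to $V_k$. For large $s$ we have $sv_0-v\in V_k$. So there is $S'\in\cE_k^*$ with $(S',sv_0-v)\in\cQ$, and $S+S'\in\cM(\tau)\cap\cE_k^*$. Every element of $\cE_k$ that is orthogonal to $S+S'$ is orthogonal to $S$. This proves the claim.

It remains to treat the later faces. Since $V_k$ has an interior point, $V_k-V_k=\R^2$. Given any $(S,v)\in\cQ$, we can thus choose $(S',v'),(S'',v'')\in\cQ$ with $S',S''\in\cE_k^*$ and $v=v'-v''$. Then $S-S'+S''\in\cM_0$, while $S',S''\in\cH^\perp$. Hence
\[
\cM_0+\cH^\perp=\cM(\tau)+\cH^\perp=\cM_1+\cH^\perp .
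\]
For a face $\cF\subseteq\cH$, the face $\step(\cF,\cM)$ depends on $\cM$ only through $\cM+\cH^\perp$. So the rest of the chain does not depend on $\tau\in\Theta$ either.
\end{proof}
\end{lem}

\begin{lem}[Isolation lemma for faces]\label{lem:isolation}
Let $\cL(a)\subseteq\Sy^N$ be a pencil in each coordinate of $a\in\R^\nu$, and let $a_1,\ldots,a_\nu$ be independent random variables. Fix $q>1$ and $w\in\mathbb{Z}^\nu$. Suppose that, for every $i$ and every $\tau\in\R$, the closed interval with endpoints $q^{-w_i}a_i$ and $q^{w_i}a_i$ contains $\tau$ with probability at most $\rho$. Then $\cL(q^{-w}a)$ and $\cL(q^wa)$ have the same chain with probability at least $1-2N\nu\rho$.
\begin{proof}
Pass from $q^{-w}a$ to $q^wa$ by changing one coordinate at a time. For the $i$th change, condition on all $a_j$ with $j\ne i$. This fixes a pencil and its at most $2N$ breakpoints. By Lemma~\ref{lem:pencil}, the chain changes only if the interval with endpoints $q^{\pm w_i}a_i$ contains a breakpoint. That event has probability at most $2N\rho$. Now sum over $i$.
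\end{proof}
\end{lem}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q=1+1/K$ with $K=4\bar wB$, and take $w$ and $\eps$ from Lemma~\ref{lem:flow}. The number $\eps$ depends only on $n$, $\Delta$ and $B$, and has polynomial bit length. Run Algorithm~\ref{alg:main} on $(\cL(a),\eps)$. By Lemmas~\ref{lem:sound} and~\ref{lem:homog}, this takes polynomial time. If it does not fail, it gives an answer of type (a) when $0\notin J$, and of type (b) when $0\in J$. For $(P)$ and $(SOS)$, the homogenized vector $y$ is recovered from the returned matrix by a rational linear map.

Since $q^{\bar w}\le e^{1/(4B)}\le1+1/(3B)$, both numbers $q^{\pm w_i}a_i$ are within $1/3$ of $a_i$. Distinct integer values of $a_i$ thus give disjoint intervals, and Lemma~\ref{lem:isolation} applies with $\rho=1/M$ and $N=n+1$. With the stated probability, the two outer subspaces in
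\[
\cL(q^{-w}a)\prec_\eps\cL(a)\prec_\eps\cL(q^wa)
\]
have the same chain. By Lemma~\ref{lem:sandwich}, the algorithm then computes the chain of $\cL(a)$ and does not fail. Lemma~\ref{lem:homog} reads the type of infeasibility, or the singularity degree, from this chain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:backward}]
Let $N=n+1$ and $q=1+1/K$ with $K=\lceil4N\bar w/\delta\rceil$. Take $w$ and $\eps$ from Lemma~\ref{lem:flow}, and put $\cL_k:=\cL(q^{kw}a)$. Run Algorithm~\ref{alg:main} on the $N+1$ subspaces $\cL_0,\cL_2,\ldots,\cL_{2N}$. Their data have polynomial bit length. Each parameter has been multiplied by a number between $e^{-\delta/2}$ and $e^{\delta/2}$, which lies in $[1-\delta,1+\delta]$.

If the run on $\cL_{2k}$ fails, then Lemma~\ref{lem:sandwich}(2) gives $\supp\cL_{2k-1}\subsetneq\supp\cL_{2k+1}$. There are only $N$ indices, so this cannot happen for all $N+1$ values of $k$.
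\end{proof}

\paragraph{Discussion}
Fact~\ref{fact:fixed} is needed only for the running time. The statement that the faces are coordinate faces does not use it. Neither does the existence of short certificates, since the map $\Psi$ has a fixed point by Brouwer's theorem, and a nearby dyadic point serves in Lemma~\ref{lem:round}.

When the algorithm fails, one can call the algorithm of \cite{PK}, whose bit complexity is polynomial up to a factor $(n+1)^{O(n^2)}$. Feasibility is then always decided correctly. The expected time is polynomial once $M\ge\nu(n+1)^{c'n^2}$ for a suitable constant $c'$, that is, with polynomially many random bits per parameter. In the dense model, \cite{TL} obtains expected polynomial time from $O(\log n)$ bits per entry, and a smaller failure probability than ours. We do not claim those bounds for sparse problems.

\subsection{Completeness of factor-width approximations}

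A matrix has \emph{factor width} at most $k$ if it is a sum of PSD matrices, each supported on at most $k$ indices. The case $k=2$ gives the scaled diagonally-dominant matrices used in \cite{PP}.

\begin{cor}\label{cor:fw}
Consider $(P)$ or $(D)$ with diagonal parameters. Let $2\le k<n$ and $q=(n-1)/(k-1)$. Draw the parameters independently, each uniformly from a set of $M$ non-zero numbers whose absolute values differ pairwise by factors greater than $q^2$. With probability at least $1-2(n+1)\nu/M$, the following holds: if the problem is feasible, then partial facial reduction \cite{PP}, run in coordinate bases with maximum rank certificates of factor width at most $k$, reaches the minimal face in the least possible number of iterations.
\begin{proof}
The intervals in Lemma~\ref{lem:isolation} are disjoint for distinct values of $a_i$. So Lemma~\ref{lem:sandwich}(1) applies with the stated probability. For a feasible problem the index $0$ is never deleted, so each step of the chain is achieved by a block of the form $Z+(q-1)\Diag Z$ with $Z\succeq0$. Pad $Z$ with zeros to order $n$. We use the familiar averaging over principal submatrices (see, e.g., \cite{BDMS}). The zero-padded principal submatrices of $Z$ of order $k$ sum to
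\[
\binom{n-2}{k-2}\bigl(Z+(q-1)\Diag Z\bigr).
\]
So at each step a certificate of maximum rank has factor width at most $k$, and partial facial reduction follows the chain.
\end{proof}
\end{cor}

\section{Recovery of dual solutions}\label{sec:dual}

The recovery procedure of \cite{PP} tries to convert a solution of the reduced dual into a solution of $(D)$. It may fail, and it must fail if the reduction has removed a duality gap. Theorem~\ref{thm:main} applies to both sides of the pair, so we can instead solve each side directly.

\begin{cor}\label{cor:dual}
Let the parameters be distributed as in Theorem~\ref{thm:main}, and let $\Gamma\ge1$ be an integer given in binary. With probability at least $1-12(n+2)\nu\Gamma^2/M$, a deterministic polynomial-time algorithm does the following for each of $(P)$ and $(D)$. It either finds an exact feasible point whose objective value is within $1/\Gamma$ of the optimal value, or proves that the optimal value (possibly infinite) has absolute value at least $\Gamma$.
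\begin{proof}
For a rational threshold $\gamma$, add a $1\times1$ block to the homogenized subspace, equal to $b^Ty-\gamma t$ for $(P)$ and to $\gamma t-C\cdot X$ for $(D)$. The new family is still a pencil in each parameter. Lemma~\ref{lem:flow} holds for it if the multiplier is given the entry $1$ in the new block. The proof of Theorem~\ref{thm:main}, with $N=n+2$, therefore decides whether a feasible point meets the threshold, and finds one if so. It fails with probability at most $2(n+2)\nu/M$.

There are $2\Gamma^2+1\le3\Gamma^2$ multiples of $1/\Gamma$ in $[-\Gamma,\Gamma]$. By a union bound, with the stated probability none of these thresholds causes a failure for either problem. If the two extreme thresholds receive the same answer, the optimal value has absolute value at least $\Gamma$. Otherwise, binary search finds two adjacent thresholds of which exactly one is met. The point that meets it is within $1/\Gamma$ of optimal.
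\end{proof}
\end{cor}

\section{Examples}\label{sec:examples}

\subsection{Large singularity degree and weak infeasibility}

Take \eqref{eq:motiv} with $y_0$ a variable, and add the block $-ay_m\ge0$ with $a>0$. The only solution is $y=0$. The second row of each $2\times2$ block is never deleted, so the corresponding blocks $S^i$ of any certificate have $S^i_{22}=0$. Consequently $S^i_{12}=0$ as long as the first row of block $i$ is present. For $1\le i<m$, orthogonality to the coefficient of $y_i$ reads
\[
a_iS^i_{11}+2MS^{i+1}_{12}=0 .
\]
So the first row of block $i$ can be deleted only after that of block $i+1$. The singularity degree is $m$ for every choice of the positive parameters.

Now add the block $\left(\begin{smallmatrix}a'y_0&1\\1&a''y_{m+1}\end{smallmatrix}\right)\succeq0$ with $a',a''>0$. It forces $y_0>0$, so the problem is infeasible. But for small $y_0>0$ we can satisfy every constraint except $-ay_m\ge0$, with $y_m$ arbitrarily small. The infeasibility is therefore weak, again for every choice of the parameters.

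\subsection{A duality gap}

For positive $a_1,a_2,a_3$, consider this version of a standard example:
\[
\text{maximize }-y_1\quad\text{subject to}\quad
\begin{pmatrix}0&y_1&0\\y_1&a_1y_2&0\\0&0&a_2+a_3y_1\end{pmatrix}\succeq0 .
\]
Facial reduction deletes the first row, and the optimal value is $0$. The dual minimizes $a_2X_{33}$ subject to $X_{22}=0$ and $2X_{12}+a_3X_{33}=1$. There the second row is deleted, and the optimal value is $a_2/a_3$. Corollary~\ref{cor:dual} thus covers patterns on which the duality gap is positive with probability one.

\subsection{An exceptional instance}

Ask whether $a_1x^2+a_2x+a_3$ is a sum of squares, with $z=(1,x)^T$ and $a_1,a_3>0$. If $a_2^2=4a_1a_3$, the only Gram matrix has rank one and full support. The minimal face is not a coordinate face, so Algorithm~\ref{alg:main} fails. Theorem~\ref{thm:backward} replaces the coefficients by $(s^4a_1,sa_2,a_3)$ with $s$ slightly greater than $1$, and this problem is strictly feasible.

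\section{Conclusion}

For every sparsity pattern, and for all but a small fraction of the values of the non-zero entries, facial reduction only deletes rows and columns and can be completed exactly in polynomial time. The same holds for sum-of-squares programs with prescribed supports, and every instance is entrywise close to one that can be completely reduced.

These are complexity results, and the algorithm has not been implemented. Theorem~\ref{thm:main} does not cover data whose entries are tied by exact identities, such as the Horn forms and matroid polynomials of \cite{PP}; for those we have only Theorem~\ref{thm:backward}. Removing the failure case altogether would give a polynomial-time algorithm for the sign of an arithmetic circuit \cite{TV}.

\begin{thebibliography}{99}\small

\bibitem{AGS} X.~Allamigeon, S.~Gaubert and M.~Skomra. Solving generic nonarchimedean semidefinite programs using stochastic game algorithms. \emph{J. Symbolic Comput.} 85, 2018.

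\bibitem{BDMS} G.~Blekherman, S.~S. Dey, M.~Molinaro and S.~Sun. Sparse PSD approximation of the PSD cone. \emph{Math. Program.} 191, 2022.

\bibitem{BLS} M.~Bodirsky, G.~Loho and M.~Skomra. Reducing stochastic games to semidefinite programming. arXiv:2411.09646.

\bibitem{BW} J.~M. Borwein and H.~Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.} 83, 1981.

\bibitem{CSW} Y.-L. Cheung, S.~Schurr and H.~Wolkowicz. Preprocessing and regularization for degenerate semidefinite programs. In \emph{Computational and Analytical Mathematics}. Springer, 2013.

\bibitem{dKV} E.~de Klerk and F.~Vallentin. On the Turing model complexity of interior point methods for semidefinite programming. \emph{SIAM J. Optim.} 26, 2016.

\bibitem{DJS} M.~D\"ur, B.~Jargalsaikhan and G.~Still. Genericity results in linear conic programming: a tour d'horizon. \emph{Math. Oper. Res.} 42, 2017.

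\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Lofberg} J.~L\"ofberg. Pre- and post-processing sum-of-squares programs in practice. \emph{IEEE Trans. Automat. Control} 54, 2009.

\bibitem{LMT} B.~F. Louren\c{c}o, M.~Muramatsu and T.~Tsuchiya. Solving SDP completely with an interior point oracle. arXiv:1507.08065.

\bibitem{LXF} T.~Lu, H.~Xiao and Q.~Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463, 2026.

\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica} 7, 1987.

\bibitem{OpenAI} OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, \texttt{github.com/openai/math}, October 2026.

\bibitem{PT} G.~Pataki and A.~Touzov. How do exponential size solutions arise in semidefinite programming? arXiv:2103.00041.

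\bibitem{PP} F.~Permenter and P.~Parrilo. Partial facial reduction: simplified, equivalent SDPs via approximations of the PSD cone. \emph{Math. Program.} 171, 2018. arXiv:1408.4685.

\bibitem{PK} L.~Porkolab and L.~Khachiyan. On the complexity of semidefinite programs. \emph{J. Global Optim.} 10, 1997.

\bibitem{SF} A.~Soleymani and G.~Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.

\bibitem{ST} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 2004.

\bibitem{SPLP} Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

\bibitem{Sturm} J.~F. Sturm. Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.} 10, 2000.

\bibitem{TL} T.~Tang and L.-H. Lim. Semidefinite programming is almost always polynomial time. arXiv:2612.27844, 2026.

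\bibitem{TV} S.~P. Tarasov and M.~N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. \emph{Discrete Appl. Math.} 156, 2008.

\bibitem{WM} H.~Waki and M.~Muramatsu. A facial reduction algorithm for finding sparse SOS representations. \emph{Oper. Res. Lett.} 38, 2010.

\bibitem{ZPT} Y.~Zhu, G.~Pataki and Q.~Tran-Dinh. Sieve-SDP: a simple facial reduction algorithm to preprocess semidefinite programs. \emph{Math. Program. Comput.} 11, 2019.

\end{thebibliography}
\end{document}
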